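# A Short Convergence Proof for Block Relaxation of Diagonally Dominant Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Tseng's convergence theorem for block relaxation of linear programs with a nonnegative objective and strictly diagonally dominant constraint matrices having positive diagonal and nonpositive off-diagonal entries. Contraction is obtained by adding a feasible point of the homogeneous subprogram to a feasible point of the given one. The resulting modulus is shown to equal Tseng's and to be the smallest possible in the sup norm. The same argument sharpens his estimate of the gain from merging two blocks and corrects its extension to more than two. His rate for asynchronous computation with bounded delays follows by induction.

## 1. Introduction

Tseng [11] studied a class of linear programs that includes finite discounted dynamic programming, together with a method that optimizes over blocks of variables separately. His main theorem (Proposition 8 of [11]) states that the method converges to the largest optimal solution from any starting point, even if the partition into blocks changes at every step. Each partition has its own contraction modulus, and merging blocks never increases it. His proof uses Gershgorin's theorem and a Neumann series to control inverse matrices, Schur complements to compare the moduli, and linear programming duality to identify the limit.

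There is a shorter textbook route to part of this theorem. One shows that the Bellman operator is a contraction [5], identifies its fixed point with the solution of the program, and passes to blocks by the theory of component solution methods [3, Section 3.1]. That route assigns to every partition the modulus of the single coordinate method, so it does not give Tseng's rate.

In this paper the theorem is proved with Tseng's rate from two elementary lemmas about greatest feasible points. The proof needs no Bellman operator, fixed point theorem, spectral estimate, Schur complement or dual program, and it assumes no cited result. An inverse matrix appears only afterwards, when we check that our constants are Tseng's. All statement and equation numbers quoted from [11] refer to the 1987 report.

## 2. Problem Definition

Let $M=\{1,\dots,m\}$. We write $e$ for a vector of ones, $e^V$ for the indicator vector of $V\subseteq M$, $x_S$ for the restriction of $x$ to $S$, and $\|\cdot\|$ for the sup norm. Inequalities and minima of vectors are taken coordinatewise. The problem is

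$$
(\mathcal P)\qquad \text{maximize } a^Tx\quad\text{subject to}\quad C^kx\le d^k,\quad k=1,\dots,K,
$$

where $a,d^k\in\mathbb R^m$ and $C^k\in\mathbb R^{m\times m}$. The following hypotheses are those of [11], and they hold throughout.

**Assumption A:** $a\ge0$.

**Assumption B:** Every $C^k$ has nonpositive off-diagonal entries and satisfies $C^ke>0$.

Thus the diagonal entries are positive and strictly dominant, so that

$$
\beta=\max_{i,k}\ \sum_{j\ne i}|C^k_{ij}|\big/C^k_{ii}\ <\ 1 .
$$

We call the $K$ inequalities $(C^kx)_i\le d_i^k$ the *constraints of row $i$*. The sign pattern has the following consequence:

$$
\text{a satisfied constraint of row } i \text{ stays satisfied when coordinates other than } x_i \text{ are raised.}\tag{1}
$$

The first lemma is classical (see Cottle and Veinott [7]). Its proof is Tarski's supremum argument [10], which is applied to closely related programs in [6].

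**Lemma 1** $\mathcal P$ has a feasible point $x^*$ such that $x\le x^*$ for every feasible $x$.

**Proof:** The point $-\lambda e$ is feasible for large $\lambda$. If $x$ is feasible and $x_i$ is its largest coordinate, then $x_i(C^1e)_i\le(C^1x)_i\le d^1_i$. Hence the feasible set is bounded above. Let $x^*$ be its coordinatewise supremum. By (1), every feasible $x$ satisfies

$$
C^k_{ii}x_i+\sum_{j\ne i}C^k_{ij}x^*_j\le d^k_i\qquad\text{for all } i,k .
$$

Taking the supremum over $x$ shows that $x^*$ is feasible. Q.E.D.

Since $a\ge0$, the greatest feasible point $x^*$ is also the largest optimal solution. The objective plays no other part in what follows.

## 3. The Sequential Relaxation Method

For nonempty $S\subseteq M$ and $x\in\mathbb R^m$, the subprogram $\mathcal P_S(x)$ maximizes $\sum_{j\in S}a_j\xi_j$ over $\xi\in\mathbb R^S$ subject to

$$
\sum_{j\in S}C^k_{ij}\xi_j+\sum_{j\notin S}C^k_{ij}x_j\le d^k_i,\qquad i\in S,\quad k=1,\dots,K. \tag{2}
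$$

Principal submatrices inherit Assumption B. By Lemma 1, therefore, $\mathcal P_S(x)$ has a greatest feasible point $T_S(x)$, which is its largest optimal solution. In particular $T_M(x)=x^*$.

For a partition $\mathcal C$ of $M$, let $T_{\mathcal C}(x)$ be the vector that equals $T_S(x)$ on each $S\in\mathcal C$. Given $x^0$ and partitions $\mathcal C^0,\mathcal C^1,\dots$, Tseng's method is

$$
x^{t+1}=T_{\mathcal C^t}(x^t),\qquad t=0,1,\dots \tag{3}
$$

We compare each subprogram with its *homogeneous* version, in which every $d^k$ is replaced by $0$. Let $R_S(x)$ be the greatest feasible point of that version. Since $R_S$ is a special case of $T_S$, the next lemma also holds with $R$ in place of $T$.

**Lemma 2** Let $\emptyset\ne S\subseteq U\subseteq M$ and $x,y,w\in\mathbb R^m$.

(a) If $\lambda\ge0$ and $y\ge x+\lambda w$, then $T_S(y)\ge T_S(x)+\lambda R_S(w)$.

(b) If $z$ equals $T_U(x)$ on $U$ and equals $x$ elsewhere, then $T_S(z)=z_S$.

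**Proof:** (a) Add $\lambda$ times the constraints satisfied by $R_S(w)$ to those satisfied by $T_S(x)$. The sum says that $T_S(x)+\lambda R_S(w)$ is feasible for $\mathcal P_S(x+\lambda w)$. By (1) it is feasible for $\mathcal P_S(y)$, so it is at most $T_S(y)$.

(b) The vector $z$ satisfies the constraints of all rows in $U$, so $z_S\le T_S(z)$. Raise $z_S$ to $T_S(z)$. The new vector satisfies the rows in $S$ by definition and the rows in $U\setminus S$ by (1). Its restriction to $U$ is thus feasible for $\mathcal P_U(x)$ and cannot exceed $z_U$. Hence $T_S(z)\le z_S$. Q.E.D.

## 4. Convergence Analysis

Define

$$
\beta_S=\max_{i\in S}\,\bigl(-R_S(-e)\bigr)_i,\qquad \beta_{\mathcal C}=\max_{S\in\mathcal C}\beta_S .
$$

Proposition 6 will confirm that these are the numbers so denoted in [11]. For $S=\{i\}$ the constraints defining $R_S(-e)$ read $C^k_{ii}\xi_i\le-\sum_{j\ne i}|C^k_{ij}|$. The partition into singletons therefore has $\beta_{\mathcal C}=\beta$.

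**Proposition 3** For every nonempty $S\subseteq M$, the mapping $T_S$ is monotone, $0\le\beta_S\le\beta$, and

$$
\|T_S(x)-T_S(y)\|\le\beta_S\|x-y\|\qquad\text{for all }x,y. \tag{4}
$$

**Proof:** Monotonicity is Lemma 2(a) with $\lambda=0$. With $w=-e$ and $\lambda=\|x-y\|$, the same lemma gives

$$
T_S(x)-T_S(y)\le-\lambda R_S(-e)\le\lambda\beta_Se .
$$

Exchanging $x$ and $y$ proves (4), which in turn forces $\beta_S\ge0$.

At $\xi=-\beta e$ and $x=-e$, the left side of (2) is at most $-\beta C^k_{ii}+\sum_{j\ne i}|C^k_{ij}|\le0$. Hence $R_S(-e)\ge-\beta e$, that is, $\beta_S\le\beta$. Q.E.D.

The main theorem now follows. It contains Propositions 7 and 8 of [11].

**Proposition 4** For every partition $\mathcal C$, the largest optimal solution $x^*$ is the unique fixed point of $T_{\mathcal C}$. For every $x^0$ and every sequence of partitions, the iterates (3) converge to $x^*$, and

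$$
\|x^t-x^*\|\le\Bigl(\prod_{s=0}^{t-1}\beta_{\mathcal C^s}\Bigr)\|x^0-x^*\|\le\mu^t\|x^0-x^*\|,
\qquad \mu=\max_s\beta_{\mathcal C^s}\le\beta<1 .
$$

**Proof:** Lemma 2(b) with $U=M$ gives $T_S(x^*)=x^*_S$ for every $S$. By (4),

$$
\|T_{\mathcal C}(x)-x^*\|\le\beta_{\mathcal C}\|x-x^*\|\qquad\text{for all } x \text{ and }\mathcal C .
$$

Since $\beta_{\mathcal C}\le\beta<1$, all the assertions follow. Q.E.D.

Deducing contraction from monotonicity and a constant shift is Blackwell's idea [5]. Akian, Gaubert, Qu and Saadi [1, Theorem 1] show that the best modulus of a monotone mapping can be read from a recession function, and $w\mapsto-R_S(-w)$ plays that role here. Improved moduli for variants of value iteration were obtained through matrix transformations by Porteus [9] and through stopping times by van Nunen and Wessels [8]. The simplification in Lemma 2(a) is that a shift is controlled by adding two feasible points, with no formula for $T_S$.

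### Merging blocks

Lemma 2 also replaces the Schur complement calculations by which [11] compares the moduli of different partitions. For disjoint sets $S\ne\emptyset$ and $V$, we measure the dependence of $S$ on $V$ by

$$
\kappa(S,V)=\min_{i\in S}R_S(e^V)_i .
$$

This number is nonnegative, because $\xi=0$ satisfies the constraints defining $R_S(e^V)$.

**Proposition 5** Let $U\subseteq M$ be the disjoint union of nonempty sets $S_1,\dots,S_n$. Then

$$
\beta_U\le\max_r\beta_{S_r}-(1-\beta_U)\min_r\kappa(S_r,U\setminus S_r). \tag{5}
$$

Consequently, if the partition $\mathcal C$ refines $\mathcal C'$, then

$$
\beta_{\mathcal C'}\le\beta_{\mathcal C}-(1-\beta_{\mathcal C'})\,\Gamma\le\beta_{\mathcal C}, \tag{6}
$$

where $\Gamma=\min\{\kappa(S,U\setminus S): S\in\mathcal C,\ U\in\mathcal C',\ S\subseteq U\}$.

**Proof:** Let $z$ equal $R_U(-e)$ on $U$ and $-1$ elsewhere. Choose $i\in U$ with $z_i=-\beta_U$, and let $S$ be the set $S_r$ that contains $i$. On $U$ we have $z_j\ge-\beta_U>-1$, so $z\ge-e+(1-\beta_U)e^{U\setminus S}$. Parts (b) and (a) of Lemma 2, applied to the homogeneous problem, give

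$$
-\beta_U=R_S(z)_i\ge R_S(-e)_i+(1-\beta_U)R_S(e^{U\setminus S})_i\ge-\beta_S+(1-\beta_U)\kappa(S,U\setminus S).
$$

This proves (5). For (6), choose $U\in\mathcal C'$ with $\beta_U=\beta_{\mathcal C'}$. Q.E.D.

### Identification of the constants

Tseng defines his constants by selecting one constraint in each row. For $\sigma:S\to\{1,\dots,K\}$, put

$$
A_\sigma=[C^{\sigma(i)}_{ij}]_{i,j\in S},\qquad B_\sigma=[-C^{\sigma(i)}_{ij}]_{i\in S,\,j\notin S},\qquad d_\sigma=(d_i^{\sigma(i)})_{i\in S}.
$$

We abbreviate $B_\sigma x_{M\setminus S}$ to $B_\sigma x$, which is $0$ when $S=M$.

**Proposition 6** Every $A_\sigma$ is invertible, and

$$
\beta_S=\max_\sigma\max_{i\in S}\,(A_\sigma^{-1}B_\sigma e)_i,\qquad
\kappa(S,V)=\min_\sigma\min_{i\in S}\,(A_\sigma^{-1}B_\sigma e^V)_i . \tag{7}
$$

Moreover, for any $d^1,\dots,d^K$, the number $\beta_S$ is the smallest constant for which (4) holds.

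**Proof:** At the greatest feasible point of a system satisfying Assumption B, every row has an active constraint. Otherwise, by (1), the corresponding coordinate could be raised slightly.

In particular, the greatest solution of $A_\sigma\xi\le b$, which exists by Lemma 1, satisfies $A_\sigma\xi=b$. As $b$ is arbitrary, $A_\sigma$ is invertible, and $A_\sigma\xi\le b$ implies $\xi\le A_\sigma^{-1}b$. It follows that

$$
T_S(x)=\min_\sigma A_\sigma^{-1}(d_\sigma+B_\sigma x), \tag{8}
$$

the minimum being attained by any $\sigma$ that selects constraints active at $T_S(x)$. Setting every $d^k=0$ and taking $x=-e$ or $x=e^V$ gives (7).

By (8), the quotient $[T_S(0)-T_S(-\lambda e)]/\lambda$ tends to $-R_S(-e)$ as $\lambda\to\infty$. So (4) fails for every constant below $\beta_S$. Q.E.D.

The first formula in (7) is Tseng's definition of $\beta_S$, so Proposition 4 has exactly his modulus. The use of active constraints in (8) is also his.

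His coupling coefficient, read as a smallest row sum (the sense in which his proof uses it), is $\alpha(S,V)=\min\{\kappa(S,V),\kappa(V,S)\}$. Since

$$
1-\beta_U\ge1-\beta\ge\frac{1-\beta}{1+\beta^2},
$$

inequality (5) implies his estimates (11) and (19). Likewise, (6) implies his estimate (26),

$$
\beta_{\mathcal C'}\le\beta_{\mathcal C}-\gamma\,\frac{1-\beta}{1+\beta^2},\qquad
\gamma=\min\{\alpha(S,V):S,V\in\mathcal C,\ S\cup V\in\mathcal C'\}, \tag{9}
$$

whenever each block of $\mathcal C'$ is the union of two blocks of $\mathcal C$, for then $\gamma=\Gamma$.

The report states (9) for larger unions as well. In that generality it is false, as the second example in Section 5 shows, and (6) is a valid replacement. The convergence theorem does not depend on (9).

## 5. Asynchronous Distributed Implementation

### Description of the implementation

Number the computations of all processors $t=1,2,\dots$. Computation $t$ works on a nonempty block $S^t$ and outputs $T_{S^t}(y^t)$, where $y^t$ consists of possibly outdated values. Initial values count as outputs of computation $0$. Let $E$ be the largest distance of an initial value from the corresponding coordinate of $x^*$. As in [11], delays are bounded by an integer $L\ge1$.

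**Assumption C:** For each $t\ge1$ and $j\notin S^t$, the value $y^t_j$ was output for coordinate $j$ by a computation $s\ge0$ with $t-L\le s<t$.

### Convergence under distributed implementation

The next result contains Proposition 9 of [11]. The passage from a sup norm contraction to such a rate is standard (see Baudet [2] and Bertsekas and Tsitsiklis [4]), and we include it for completeness.

**Proposition 7** Suppose that Assumption C holds, and let $\mu=\max_t\beta_{S^t}\le\beta$. Then

$$
\|T_{S^t}(y^t)-x^*_{S^t}\|\le\mu^{\lceil t/L\rceil}E\le(\mu^{1/L})^tE,\qquad t\ge1 .
$$

If, in addition, every coordinate is recomputed in every $L$ consecutive computations, then the vector of latest outputs after computation $t$ lies within $\mu^{\lfloor t/L\rfloor}E$ of $x^*$.

**Proof:** We show by induction that the outputs of computation $t$ have error at most $\mu^{\lceil t/L\rceil}E$, with the convention $\mu^0=1$. This holds for $t=0$.

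For $t\ge1$, each $y^t_j$ with $j\notin S^t$ comes from a computation $s\ge t-L$, so its error is at most $\mu^{\lceil t/L\rceil-1}E$. The mapping $T_{S^t}$ ignores the coordinates in $S^t$, so we may take those equal to the coordinates of $x^*$. Now (4) and $T_{S^t}(x^*)=x^*_{S^t}$ supply one more factor $\mu$.

For the last assertion, each latest output comes from a computation $s\ge t-L+1$, and then $\lceil s/L\rceil\ge\lfloor t/L\rfloor$. Q.E.D.

### Two numerical examples

In both examples $K=1$ and $\mathcal C$ is the partition into singletons.

The first shows that (6) can hold with equality. Take $\mathcal C'=\{\{1,2\},\{3,4\}\}$ and the constraints

$$
x_1\le\tfrac12x_2+\tfrac14x_3,\quad x_2\le\tfrac12x_1+\tfrac14x_4,\quad x_3\le\tfrac12x_4+\tfrac14x_1,\quad x_4\le\tfrac12x_3+\tfrac14x_2 .
$$

Here $\beta_{\mathcal C}=3/4$, $\Gamma=1/2$ and $\beta_{\mathcal C'}=1/2$, so the first inequality in (6) is an equality. Estimate (9) gives $\beta_{\mathcal C'}\le0.67$.

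The second shows that (9) can fail when three blocks are merged. Take $\mathcal C'=\{\{1,2\},\{3,4,5\}\}$ and the constraints

$$
x_1\le\tfrac12x_2,\qquad x_i\le\tfrac12x_1\quad(i=2,3,4,5).
$$

Here $\beta_{\mathcal C}=\beta=\gamma=1/2$, so (9) would make $T_{\mathcal C'}$ a contraction of modulus $3/10$. But the third coordinate of $T_{\mathcal C'}(x)$ is $x_1/2$. The coefficient $\gamma$ takes no account of the block $\{3,4,5\}$, whereas $\Gamma=0$.

## 6. Conclusion

Under Assumptions A and B, the convergence theory of Tseng's method rests on two properties of greatest feasible points. They are superadditive in the data, and they are unchanged when a sub-block is solved again. The first property gives the contraction, the second gives the limit, and together they give the gain from merging blocks.

The proof also shows how to compute the constants. Although (7) ranges over $K^{|S|}$ selections, each of $\beta_S$ and $\kappa(S,V)$ is found by solving one homogeneous subprogram in $|S|$ variables.
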